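# Link-Selective DOS Attacks on Vehicle Platoons With Zero-Order Hold: An Exponential Law for Large Time Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study homogeneous linear platoons under proportional-derivative Cooperative Adaptive Cruise Control (CACC), in which each vehicle holds the last packet it received. We ask how many successive packets a Denial-of-Service (DOS) attacker can drop before the zero-state head-to-tail $\mathcal L_2$ gain ceases to be bounded uniformly in the platoon length. If links can be jammed separately, this number is finite for all stabilizing gains and every time gap $h$, even when the platoon is string stable without any communication. For fixed gains and large $h$, it lies between $\lfloor e^{k_ph^2/4}\rfloor$ and $e^{C_*k_ph^2}$, where $k_p$ is the proportional gain and $C_*$ is an absolute constant. Up to the lower bound, the head-to-tail gain is at most $1+O(h^{-1/2})$. If all links must be jammed simultaneously, the number is infinite once $h$ exceeds an explicit value.

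## I. Introduction

### A. Background

CACC combines radar feedback with the predecessor's desired acceleration, which is received by radio [2]. Its purpose is *string stability*: a maneuver of the leader should not build up along the platoon. A jammer forces the vehicles to act on stale data, so resilience is naturally measured by the *maximum allowable number of successive packet dropouts* (MANSD).

Merco, Ferrante, and Pisu [1] bound the MANSD of a CACC with a zero-order hold (ZOH) from below, by certifying the gain of a single link. Their certificate allows a gain $\sqrt{1+\epsilon}$ per link, and therefore yields only $(1+\epsilon)^{n/2}$ over $n$ links. This raises the question of whether the excess gain of a jammed link really compounds. How long must the outages be before it does, and can some tuning prevent it altogether?

### B. Related Work

Ploeg et al. [3] distinguish string stability, a bound uniform in the platoon length, from strict string stability, which forbids amplification across any link. Network-aware analyses of this controller mostly use link-wise conditions. They cover periodic sampling and delays [4], event-triggered transmissions [5], DOS attacks [1], [6], and stochastic delays [7]. The MANSD values tabulated in [1] grow roughly linearly with $h$. Maass et al. [8] give sufficient conditions for a length-uniform bound in expectation under random losses. Alipour-Fanid et al. [9] study the effect of a jammer's position numerically. We know of no earlier two-sided estimate of the worst-case MANSD for the length-uniform notion.

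Our attack borrows an idea from harmonic analysis. Potential theory for the heat equation can break down on curves that are only Hölder continuous of order $1/2$ (Kaufman and Wu [10]), and the layer potential method requires more regularity (Lewis and Murray [11]). Here the reception times form such a curve. No result of those papers is needed below.

### C. Contributions

For the controller of [1], started at equilibrium, we prove the following.

- For fixed gains and large $h$, outages of up to $e^{k_ph^2/4}$ packets leave the head-to-tail gain below $1+O(h^{-1/2})$ for every platoon length (Theorem 1). No certificate of unit link gain can reach this range (Remark 1).
- For all stabilizing gains and all $h>0$, link-selective attacks with bounded outages cause exponential amplification. For large $h$, outages of $e^{C_*k_ph^2}$ packets suffice, so the exponent above is sharp up to an absolute factor (Theorem 2).
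- Attacks that hit all links simultaneously cannot destroy string stability, whatever the bound on their duration, once $h$ exceeds an explicit value (Theorem 3).

Sections II and III give the model and the problem. Section IV contains the results and proofs, Section V an example, and Section VI the conclusion.

### D. Notation

Signals may be complex, and $\|\cdot\|_p$ is the $\mathcal L_p(\mathbb R)$ norm. A stable transfer function $F$ also denotes its convolution operator, and $\|F\|_1$ is the total variation norm of its impulse response measure. Matrix norms are spectral unless stated otherwise. We use the *Schur test*: a matrix whose absolute row and column sums are at most $\alpha$ has norm at most $\alpha$. The all-ones vector is $\mathbf 1$.

Constants $C,c>0$ may depend on $\tau,k_p,k_d,T_s$ and on the lower bound in force for $h$. They do not depend on $h$ itself, on the platoon length, or on the attack.

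## II. Modeling

### A. Platooning Dynamics

We use the model of [1]. Vehicle $n$ has desired acceleration $u_n$, powertrain time constant $\tau>0$, and spacing error $e_n$ relative to a constant time gap $h>0$. Its follower stores the last received value $\hat u_n$ of $u_n$. For $n\ge0$,

$$
\begin{aligned}
&h\dot u_n=-u_n+\omega_n,\qquad \omega_{n+1}=k_pe_{n+1}+k_d\dot e_{n+1}+\hat u_n,\\
&\tau\dddot e_{n+1}+\ddot e_{n+1}+k_d\dot e_{n+1}+k_pe_{n+1}=u_n-\hat u_n .
\end{aligned}\tag{1}
$$

The input is $\omega_0$, and all signals in (1) vanish for $t<0$. Throughout, the gains are *stabilizing*: $k_p>0$ and $k_d>\tau k_p$, so that $p(s)=\tau s^3+s^2+k_ds+k_p$ is Hurwitz. Define

$$
H=\frac1{1+hs},\quad R=\frac{1+\tau s}{p(s)},\quad S=s^2R,\quad G=H(1-S),\quad \eta_n=\hat u_n-u_n .
$$

Then

$$
\omega_{n+1}=u_n+S\eta_n,\qquad u_{n+1}=Gu_n+HS\hat u_n, \tag{2}
$$

and iteration gives

$$
u_n=H^{n+1}\omega_0+\sum_{k=1}^nH^kS\eta_{n-k},\qquad
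\omega_n=H^n\omega_0+\sum_{k=0}^{n-1}H^kS\eta_{n-1-k}. \tag{3}
$$

With perfect communication, the link transfer function is $H$. With $\hat u_n\equiv0$, which is Adaptive Cruise Control (ACC), it is $G$. We have $\sup_\xi|G(i\xi)|\le1$ exactly when $h\ge h_A$, where

$$
h_A^2:=\sup_{\xi\ne0}\frac{|1-S(i\xi)|^2-1}{\xi^2}\ \ge\ \frac2{k_p}. \tag{4}
$$

The inequality follows by letting $\xi\to0$.

### B. Adversarial Model of DOS Attacks

Packets are sent at the multiples of $T_s>0$. A *link-selective $\Delta$-attack* drops at most $\Delta$ successive packets on each link. Equivalently, the reception times of each link start at $0$ and have gaps of at most $T:=(\Delta+1)T_s$. The attack is *common* if all links have the same reception times. The certificate of [1] uses one timer per link, so it covers both classes.

We write $\eta_n=E_nu_n$, where $(E_nf)(t)=f(t')-f(t)$ and $t'\le t$ is the latest reception time on link $n$. For a fixed attack, $E_n$ is linear, and

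$$
|E_nf(t)|\le\min\Big\{2\|f\|_\infty,\int_{t-T}^t|\dot f|\Big\},\qquad \operatorname{Var}(E_nf)\le2\|\dot f\|_1, \tag{5}
$$

where $\operatorname{Var}$ is the total variation.

## III. Problem Formulation

**Definition 1 (Head-to-tail gain).** Let $\gamma_n(\Delta)$ be the supremum of $\|\omega_n\|_2/\|\omega_0\|_2$ over nonzero inputs and link-selective $\Delta$-attacks. Let $\gamma_n^{\rm c}(\Delta)$ be the same supremum over common $\Delta$-attacks.

Both gains are finite by (2) and (5). They are nondecreasing in $\Delta$ and submultiplicative in $n$.

**Definition 2 (MANSD).** Set $\Delta^*=\sup\{\Delta:\sup_n\gamma_n(\Delta)<\infty\}$, with $\sup\emptyset=-1$. Define $\Delta^{\rm c}$ likewise from $\gamma_n^{\rm c}$.

This is the zero-state form of string stability in [3], applied to the performance output of [1], [5].

**Problem 1.** Decide whether $\Delta^*$ or $\Delta^{\rm c}$ can be infinite, and determine how they grow with $h$.

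**Remark 1.** The link-wise condition $\gamma_1\le1$ already fails for $T\ge C(1+h^2)$. Take receptions at the multiples of $T$, and let $u_0$ be the symmetric triangle of height one on $[0,2T]$. Then

$$
\|\omega_1\|_2^2-\|\omega_0\|_2^2=\|S\eta_0\|_2^2+2\langle u_0,S\eta_0\rangle-2h^2/T .
$$

Since $\dot\eta_0=\delta_T-\delta_{2T}-\dot u_0$, the first term has a positive limit as $T\to\infty$, and the second is $O(1/T)$. Neither depends on $h$.

## IV. Resilience Analysis

We first bound $\Delta^*$ from below, then construct destabilizing attacks, and finally treat common attacks.

### A. Sufficient Conditions for String Stability

**Lemma 1.** For $h\ge1$ and $k\ge1$,

$$
g_k:=\|H^kS\|_1\le\frac{0.97}{k_ph^2k}+\frac C{hk^{3/2}},\qquad
\|sH^kS\|_1\le\frac C{hk^{3/2}},\qquad \|sH^k\|_1\le\frac2{h\sqrt k}.
$$

*Proof.* Let $\Gamma_k(t)=t^{k-1}e^{-t}/(k-1)!$ for $t\ge0$, so that $\|s^mH^k\|_1=h^{-m}\|\Gamma_k^{(m)}\|_1$ for $m\le k$. By unimodality, $\|\Gamma_k'\|_1=2\max\Gamma_k\le2/\sqrt k$. Splitting $H^k$ into three factors gives $\|s^3H^k\|_1\le Ch^{-3}k^{-3/2}$ for $k\ge3$.

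The function $\Gamma_k''$ changes sign at $t=k-1\pm\sqrt{k-1}$, so Stirling's formula gives $k\|\Gamma_k''\|_1\to4/\sqrt{2\pi e}<0.97$. Since $S=s^2/k_p+s^3R_1$ with $R_1$ stable and proper, the first two bounds hold for large $k$. For the remaining $k$, use $\|sH\|_1=2/h$ and $\|sR\|_1,\|S\|_1<\infty$. ∎

**Theorem 1.** Fix $\tau$, $T_s$, and stabilizing gains. For all sufficiently large $h$ and all $\Delta\le e^{k_ph^2/4}$,

$$
\sup_n\gamma_n(\Delta)\le1+Ch^{-1/2}.
$$

*Proof.* Take $\Delta=\lfloor e^{k_ph^2/4}\rfloor$ and fix an attack. Put $N=\lceil T^2\rceil$, so that $\ln N=k_ph^2/2+O(1)$, and let

$$
a_k=\min\{2g_k,\ T\|sH^kS\|_1\}.
$$

Use the first entry for $k\le N$ and the second for $k>N$. For large $h$, Lemma 1 gives $\sum_{k\ge1} a_k\le0.97+C/h\le0.98$. It also gives $a_k\le C/(hk)$. Since

$$
\frac1{\sqrt{n-k+1}}-\frac1{\sqrt{n+1}}\le\frac k{(n+1)\sqrt{n-k+1}},
$$

we obtain $\sum_{k=1}^na_k(n-k+1)^{-1/2}\le0.99(n+1)^{-1/2}$ for large $h$. By induction,

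$$
y_n\le\frac\alpha{\sqrt{n+1}}+\sum_{k=1}^na_ky_{n-k}\ \ \forall n
\quad\Longrightarrow\quad y_n\le\frac{100\,\alpha}{\sqrt{n+1}}\ \ \forall n. \tag{6}
$$

We now bound the linear map $\omega_0\mapsto\omega_n-H^n\omega_0$ in two norms.

*Bound in $\mathcal L_1$.* Let $\|\omega_0\|_1=1$. By (5), $\|sH^kS\eta_m\|_1\le a_k\|\dot u_m\|_1$. Differentiating (3) and applying (6) gives $\|\dot u_n\|_1\le C/(h\sqrt{n+1})$. Hence

$$
\|\omega_n-H^n\omega_0\|_1\le\sum_{k=0}^{n-1}\|sH^kR\|_1\operatorname{Var}(\eta_{n-1-k})
\le\frac Ch\sum_{k=0}^{n-1}\frac1{\sqrt{(k+1)(n-k)}}\le\frac Ch .
$$

*Bound in $\mathcal L_\infty$.* Let $\|\omega_0\|_\infty=1$ and $y_n=\|\eta_n\|_\infty$. Applying $E_n$ to (3) gives

$$
y_n\le\min\{2,\,2T/\sqrt{n+1}\}+\sum_{k=1}^na_ky_{n-k}.
$$

From $\sum a_k\le0.98$ and (6), we get $y_n\le C\min\{1,T/\sqrt{n+1}\}$. Moreover, $\sum_{k=0}^N\|H^kS\|_1\le C$, and $g_k\le C/(T\sqrt k)$ for $k>N$. Therefore

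$$
\|\omega_n-H^n\omega_0\|_\infty\le C+C\sum_{N<k<n}\frac1{\sqrt{k(n-k)}}\le C .
$$

By the Riesz–Thorin theorem, the map has $\mathcal L_2$ norm at most $Ch^{-1/2}$. Since $H^n$ is a contraction, the theorem follows. ∎

### B. A Criterion for String Instability

Let $x_n=(u_n,e_{n+1},\dot e_{n+1},\ddot e_{n+1},\hat u_n)$. Between receptions, (1) reads

$$
\dot x_n=A_0x_n+\mathbf b\,\omega_n,\qquad \omega_{n+1}=\mathbf c^\top x_n .
$$

A reception copies the first component of $x_n$ into the last. Put $A_z=A_0+z\mathbf b\mathbf c^\top$, and let $\tilde A_z$ be its leading $4\times4$ block. The eigenvalues of $\tilde A_z$ are the roots of $(1+hs)p(s)-z(k_p+k_ds)$. Wherever $(1+hs)p(s)\neq0$, they are the solutions of $zG(s)=1$.

The vector $v_*=(0,-1/k_p,0,0,1)$ satisfies $A_0v_*=0$ and $\mathbf c^\top v_*=0$. It represents a stale packet balanced by a spacing offset.

A *round* of length $D\in T_s\mathbb N$ and period $P$ is a $P$-periodic sequence $\theta_n\in T_s\mathbb N\cap(0,D]$, $n\in\mathbb Z$. During the round, link $n$ receives exactly one packet, at time $\theta_n$ after the start.

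Extend the chain to $n\in\mathbb Z$. The unforced platoon is then the case $x_n=0$ for $n<0$. A round acts on bounded sequences by a block lower triangular matrix $(\Xi_{nm})$. Define

$$
M(z)=\frac1P\sum_{n=0}^{P-1}\sum_{k\ge0}z^k\,\Xi_{n,n-k},\qquad |z|\le1 .
$$

In the maximum norm, receptions are nonexpansive and the flow has a bounded generator. Hence $\|M(z)\|\le Ce^{CD}$.

**Lemma 2.** Suppose that $M(z)$ has an eigenvalue of modulus greater than one for some $0<|z|<1$. Then $\gamma_n(\Delta)\ge|z|^{-n}$ for all $n$ whenever $T\ge2D$. If $P=1$, the same holds for $\gamma_n^{\rm c}$.

*Proof.* On $[0,2T_s]$, let all links receive at $0$ and $T_s$ only. Between receptions, $X=\sum_{n\ge0}z^nx_n$ obeys $\dot X=A_zX+\mathbf b\,\omega_0$. Its first four components are controllable, because $\omega_0$ drives $u$ and $p(s)e=u-\hat u$. The input on $(0,T_s)$ can set the fifth component, and the input on $(T_s,2T_s)$ can then set the others. Choose an input supported in $[0,2T_s]$ that makes $X(2T_s)$ an unstable eigenvector of $M(z)$.

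Now repeat the round indefinitely, each time shifting its link index by an independent uniform element of $\{0,\dots,P-1\}$. Every realization is a $\Delta$-attack. The mean transition matrix of a round is block Toeplitz with symbol $M(z)$. Thus

$$
\mathbb E\,X(2T_s+jD)=M(z)^jX(2T_s),
$$

which is unbounded in $j$.

On the other hand, $\|\hat u_n\|_\infty\le\|u_n\|_\infty\le\|\omega_n\|_2/\sqrt{2h}$, so $|x_n(t)|\le C\gamma_n\|\omega_0\|_2$. If $\gamma_m<|z|^{-m}$ for some $m$, submultiplicativity gives $\sum|z|^n\gamma_n<\infty$. Then $X$ is bounded uniformly over time and realizations, a contradiction. For $P=1$, the attack used is common. ∎

In particular, Lemma 2 applies whenever $|\operatorname{tr}M(z)|>5$. We first use it for short time gaps.

**Proposition 1.** If $0<h\le h_A$, there are $\Delta$ and $\rho>1$ with $\gamma_n^{\rm c}(\Delta)\ge\rho^n$ for all $n$.

*Proof.* Take $P=1$ and $\theta_n=D$. For $A_z$, the transfer function from $\hat u$ to $u$ is $zHS/(1-zG)$. A simple root $\lambda$ of $zG=1$ contributes $\beta(\lambda)e^{\lambda t}$ to its step response, where $\beta(s)=-HS/(sG')$. Note that $\beta(s)=s/(k_ph)+O(s^2)$.

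*Case $h<h_A$.* The open set $\{\Re\lambda>0,\ |G(\lambda)|>1\}$ is nonempty. Avoiding countably many points, choose $\lambda$ in it with $G'(\lambda)\ne0$, $\beta(\lambda)\ne-1$, and $G(\lambda+2\pi il/T_s)\ne G(\lambda)$ for all integers $l\ne0$. Put $z=1/G(\lambda)$.

The trace of $M(z)$ equals $\operatorname{tr}e^{\tilde A_zD}$ plus the step response at time $D$. For $D=mT_s$, this is an exponential polynomial in $m$ in which $e^{\lambda T_sm}$ has coefficient $1+\beta(\lambda)\neq0$. It is therefore unbounded, and Lemma 2 applies.

*Case $h=h_A$.* By continuity, it suffices to find an unstable $M(z)$ with $|z|=1$. Write the state as $\hat uv_*$ plus modes of $\tilde A_z$, and let $y$ be the contribution of a simple mode $\lambda$ to $u$. The flow multiplies $y$ by $w=e^{\lambda D}$, and a reception adds $\beta(\lambda)(u-\hat u)$ to it. If the flow annihilates the other modes, the round acts on $(y,\hat u)$ with characteristic polynomial

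$$
\mu^2-w(1+\beta)\mu+w\beta . \tag{7}
$$

Suppose first that $|G(i\xi_0)|=1$ for some $\xi_0>0$. This frequency is unique, because $\xi_0^2$ must be a multiple root of the cubic numerator of $(|G(i\xi)|^{-2}-1)/\xi^2$. Since $|G|\le1$ in the right half-plane, Hopf's lemma gives $(G'/G)(i\xi_0)=-d$ with $d>0$. Hence

$$
\Re\beta(i\xi_0)=\frac{\xi_0^2(k_d-\tau k_p)}{d(k_p^2+k_d^2\xi_0^2)}>0 .
$$

Let $D\to\infty$ in $T_s\mathbb N$ with $e^{i\xi_0D}\to1$, and put $z=e^{i\pi d/D}/G(i\xi_0)$. Then $\lambda=i\xi_0+i\pi/D+O(D^{-2})$, so $w\to-1$. At most two other modes survive in the limit:

- A mode near $-i\xi_0$ has the same limit of $w$ and the conjugate $\beta$. If it is present, we add the two $y$'s and the two $\beta$'s.
- A mode near $0$ has $\beta\to0$. The subspace where it vanishes is invariant in the limit, and we restrict to it.

Thus the roots $\mu_1,\mu_2$ of (7), with $w=-1$ and $\Re\beta>0$, are eigenvalues of $\lim M(z)$. They satisfy

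$$
\Re\Big(\frac1{1+\mu_1}+\frac1{1+\mu_2}\Big)=\frac12-\Re\frac1{2\beta}<1 .
$$

Since $|\mu|\le1$ implies $\Re(1+\mu)^{-1}\ge1/2$, one root is unstable.

If there is no such $\xi_0$, the supremum in (4) is the limit at $\xi=0$. Then $k_ph^2=2$ and $\log G(s)=-hs+\alpha s^3+O(s^4)$ with $\alpha$ real. Take $z=e^{ih\xi}$ and $D=3\pi/(2\xi)+O(1)$, with $\xi\downarrow0$. The mode near zero has $\lambda=i\xi+O(\xi^3)$ and $\Re\lambda=O(\xi^4)$. So $w=-i+O(\xi)$ and $|w|=1+O(\xi^3)$. The root of (7) near $w$ is $w(1+\beta-\beta/w+O(\xi^2))$, and its modulus is $1+\xi/(k_ph)+O(\xi^2)>1$. The other modes perturb it by an amount exponentially small in $1/\xi$. ∎

### C. A Destabilizing Attack for Long Time Gaps

Let $K_k$ be the step response of $G^{k-1}HS$. By (2), it is the effect of a unit jump in $\hat u_n$ on $u_{n+k}$. It is continuous, vanishes for $t\le0$, and tends to zero as $t\to\infty$. Define

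$$
\sigma^2=h^2-2/k_p,\qquad \psi(x)=-xe^{-x^2/2}/\sqrt{2\pi}.
$$

The next estimate follows the standard proof of the local central limit theorem.

**Lemma 3.** Fix $h_1>h_A$. For all $h\ge h_1$, $k\ge1$, and $t\in\mathbb R$,

$$
\Big|K_k(t)-\frac1{k_p\sigma^2k}\,\psi\Big(\frac{t-kh}{\sigma\sqrt k}\Big)\Big|\le\frac C{hk^{3/2}}.
$$

*Proof.* We have $K_k(t)=\frac1{2\pi}\int (G^{k-1}sHR)(i\xi)e^{i\xi t}d\xi$. Put $\nu=h\xi$. By (4),

$$
|G|^2\le\frac{1+(h_A/h_1)^2\nu^2}{1+\nu^2},\qquad c\le\frac\sigma h\le1 .
$$

Since $|sH|\le1/h$ and $R(i\xi)$ is integrable, the region $|\nu|\ge\nu_0$ contributes $O(e^{-ck}/h)$ for any fixed $\nu_0>0$. For $|\nu|\le\nu_0$ with $\nu_0$ small, uniformly in $h$,

$$
G^k=\exp\Big(-ik\nu-\frac{k\sigma^2\nu^2}{2h^2}+O(k|\nu|^3)\Big),\qquad
\frac{sHR}G\,d\xi=\frac{i\nu(1+O(\nu))}{k_ph^2}\,d\nu .
$$

Dropping the two $O$-terms costs at most $Ch^{-2}\int(\nu^2+k\nu^4)e^{-ck\nu^2}d\nu\le Ch^{-2}k^{-3/2}$. Extending the remaining Gaussian integral to $\mathbb R$ costs $O(e^{-ck}/h^2)$ and gives the stated term. ∎

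A jump thus has an effect of order $1/(k_ph^2k)$ at a distance of $k$ vehicles. The series $\sum1/k$ diverges, but exploiting this requires reception times that are biased on all scales at once. A Weierstrass sum provides them.

**Lemma 4.** There are absolute constants $c_0>0$ and $b,J_0\in\mathbb N$, $b\ge2$, with the following property. For $J\ge J_0$ and $L=b^{2J+1}$, there are $\phi_0,\dots,\phi_{L-1}\in[-\sqrt L,\sqrt L]$ such that the strictly lower triangular matrix

$$
\Phi_{nn'}=\frac1{n-n'}\,\psi\Big(\frac{\phi_n-\phi_{n'}}{\sqrt{n-n'}}\Big),\qquad n>n',
$$

satisfies $\|\Phi-c_0JQ\|\le c_0J/200$ for a symmetric $Q$ with $0\le Q\le I$ and $Q\mathbf 1=\mathbf 1$.

*Proof. Step 1: one scale.* Let $f(x)=a(\sin2\pi x+\sin4\pi x)$ with $0<a\le1/(6\pi)$. Then $|f(x)-f(y)|\le\min\{|x-y|,1\}$. Put

$$
\kappa(x,y)=\frac1{x-y}\,\psi\Big(\frac{f(x)-f(y)}{\sqrt{x-y}}\Big)\quad(x>y),
$$

and $\kappa=0$ otherwise. Since $\psi$ is $1$-Lipschitz and $\psi(0)=0$,

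$$
|\kappa(x,x-r)|\le m(r):=\min\{r^{-1/2},r^{-3/2}\}.
$$

Define $c_0=\int_0^\infty\!\int_0^1\kappa(x,x-r)\,dx\,dr$. Over one period in $x$, the difference $f(x)-f(x-r)$ has mean zero, and its cube has mean

$$
6a^3\sin^2(\pi r)\sin(2\pi r)=\frac{3a^3}\pi\frac d{dr}\sin^4(\pi r).
$$

Expanding $\sqrt{2\pi}\,\psi(x)=-x+x^3/2+O(|x|^5)$ and integrating by parts gives

$$
c_0=\frac{15a^3}{4\pi\sqrt{2\pi}}\int_0^\infty r^{-7/2}\sin^4(\pi r)\,dr+O(a^5).
$$

Fix $a$ so small that $c_0>0$. For $\ell\ge1$ and $0<r_0\le1$, comparison with integrals gives

$$
\sum_{k\ge1,\ k/\ell\notin(r_0,1/r_0)}\ell^{-1}m(k/\ell)\le5\sqrt{r_0}. \tag{8}
$$

*Step 2: superposition.* Let $\ell_j=b^{2j}$ and

$$
\phi_n=\sum_{j=1}^Jb^jf(n/b^{2j}),
$$

so that $|\phi_n|\le\sqrt L$. Let $\Phi_j$ have entries $\ell_j^{-1}\kappa(n/\ell_j,n'/\ell_j)$.

For $k=n-n'>0$, put $\zeta_j=b^j(f(n/\ell_j)-f(n'/\ell_j))/\sqrt k$. Then $|\zeta_j|/k\le\ell_j^{-1}m(k/\ell_j)$, and for any index $j_0$,

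$$
\Big|\psi\Big(\sum_j\zeta_j\Big)-\sum_j\psi(\zeta_j)\Big|\le2\sum_{j\ne j_0}|\zeta_j| .
$$

At most one $j$ has $k/\ell_j\in(1/b,b)$. If there is one, take it as $j_0$. By (8) and the Schur test, $\|\Phi-\sum_j\Phi_j\|\le10J/\sqrt b$.

*Step 3: averaging.* Let $\tilde\kappa(x,y)=\kappa(x,y)\chi(x-y)$, where $\chi$ is smooth, takes values in $[0,1]$, equals one on $[r_0,1/r_0]$, and vanishes outside $[r_0/2,2/r_0]$. Define $\Psi_j$ and $\tilde c$ from $\tilde\kappa$ as $\Phi_j$ and $c_0$ were defined from $\kappa$. Then

$$
\|\Psi_j\|\le5,\qquad \|\Phi_j-\Psi_j\|\le5\sqrt{r_0},\qquad |\tilde c-c_0|\le4\sqrt{r_0}.
$$

For $1\le j\le J+1$, let $\Pi_j$ be the orthogonal projection that averages over consecutive blocks of length $b^{2j-1}$. For $b>2/r_0$, we claim that

$$
\|\Psi_j-\Pi_j\Psi_j\Pi_j\|+\|\Pi_{j+1}\Psi_j\Pi_{j+1}-\tilde c\,\Pi_{j+1}\|\le C(r_0)/b, \tag{9}
$$

where $C(r_0)$ depends only on $r_0$. The kernel $\tilde\kappa$ is Lipschitz, supported in a band, and invariant under $(x,y)\mapsto(x+1,y+1)$. Averaging over squares of side $\ell_j/b$ changes $O(\ell_j)$ entries in each row and column by $O(1/(b\ell_j))$. This bounds the first term.

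For the second term, write $\Pi_{j+1}\Psi_j\Pi_{j+1}$ in the orthonormal basis of normalized block indicators. Each entry is $1/b$ times a Riemann sum of $\tilde\kappa$, with mesh $1/\ell_j\le1/b$, over a square of side $b$. The diagonal entries are therefore $\tilde c+O(1/b)$, the subdiagonal entries are $O(1/b)$, and all others vanish. This proves (9).

*Step 4: orthogonality.* We use the multiscale splitting familiar from singular integrals, see [12]. With $\nabla_j=\Pi_j-\Pi_{j+1}$,

$$
\Pi_j\Psi_j\Pi_j=\Pi_{j+1}\Psi_j\Pi_{j+1}+\nabla_j\Psi_j\Pi_j+\Pi_{j+1}\Psi_j\nabla_j .
$$

The $\nabla_j$ are mutually orthogonal projections, so the second terms sum to a matrix of norm at most $5\sqrt J$. By transposition, so do the third terms. With $Q=J^{-1}\sum_{j=1}^J\Pi_{j+1}$, we obtain

$$
\|\Phi-c_0JQ\|\le J\big(10/\sqrt b+9\sqrt{r_0}+C(r_0)/b\big)+10\sqrt J .
$$

Choose $r_0$ small, then $b$ large, and then $J_0$ large. ∎

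**Theorem 2.** Fix $\tau$, $T_s$, and stabilizing gains.

(i) For every $h>0$, there are $\Delta<\infty$ and $\rho>1$ such that $\gamma_n(\Delta)\ge\rho^n$ for all $n$. In particular, $\Delta^*<\infty$.

(ii) For all sufficiently large $h$, one can take $\Delta\le e^{C_*k_ph^2}$ in (i), where $C_*$ is an absolute constant.

*Proof.* By Proposition 1, we may assume $h\ge h_1>h_A$. We will need an integer $B\geq1$ with $hB$ sufficiently large. For (i), take $h_1=h$ and $B$ large. For (ii), take $h_1=2h_A$ and $B=1$.

*Step 1: the round.* Set

$$
\varepsilon=\frac1{Bk_p\sigma^2},\quad J=\Big\lceil\frac{0.9}{c_0\varepsilon}\Big\rceil,\quad L=b^{2J+1},\quad P=BL,\quad z=1-\frac1P .
$$

Since $\varepsilon\le C/(hB)$, we may assume $J\ge J_0$ and $L\ge64$. Write $n=Bm+r$ with $0\le m<L$ and $0\le r<B$. Let $\theta_n$ be the smallest multiple of $T_s$ that exceeds

$$
rW_0+hB(m+L)+\sigma\sqrt B\,\phi_m , \tag{10}
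$$

where $W_0\ge0$ is chosen below. Extend $\theta_n$ periodically, and put $D=\max_n\theta_n$.

Start the round from $x_n=z^{-n}v_*$, $n\in\mathbb Z$. This is an equilibrium of the flow, and it is bounded on every left half-line. Write the value of $\hat u_n$ after the round as $z^{-n}(1-q_n)$. The sequence $q$ is $P$-periodic. By the definition of $M$, the last component of $M(z)v_*$ is $1-\bar q$, where $\bar q$ is the mean of $q$.

The jump of $\hat u_n$ is $-z^{-n}q_n$, and its new value is $u_n(\theta_n)$. Superposing the responses to all jumps gives

$$
q=\mathbf 1+\mathbf Kq,\qquad
\mathbf K_{nn'}=\sum_{k\ge1,\ k\equiv n-n'\ (\mathrm{mod}\ P)}z^kK_k(\theta_n-\theta_{n'}), \tag{11}
$$

where $0\le n,n'<P$.

*Step 2: the round amplifies the held values.* Entries of $\mathbf K$ that couple different classes $r$ tend to zero as $W_0\to\infty$, by dominated convergence. Choose $W_0$ so that they form a matrix of norm at most $0.001$. If $B=1$, there are no such entries.

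Within one class, entry $(m,m')$ is a sum of terms $z^{Bk}K_{Bk}$ over $k=m-m'+lL\ge1$ with $l\ge0$. By Lemma 3 and (10), each term equals

$$
z^{Bk}\,\frac\varepsilon k\,\psi\Big(\frac{\phi_m-\phi_{m'}-(h/\sigma)\sqrt B\,lL}{\sqrt k}\Big)+O\Big(\frac1{h(Bk)^{3/2}}\Big).
$$

The error includes the rounding to multiples of $T_s$. Each $k$ occurs once in every row and once in every column, so the Schur test gives the following bounds.

- The $O$-terms have total norm at most $C/(hB)$.
- For $l\ge1$, the argument of $\psi$ has modulus at least $(lL-2\sqrt L)/\sqrt{2lL}\ge\sqrt{lL}/2$. These terms have norm at most $C\varepsilon L\sum_{l\ge1}e^{-lL/16}\le C\varepsilon$.
- For $l=0$, replacing $z^{Bk}$ by one costs at most $\varepsilon$, because $1-z^{Bk}\le k/L$.

What remains is $\varepsilon\Phi$, and $\varepsilon c_0J=0.9+O(\varepsilon)$. Let $\mathbf Q$ be the direct sum of $B$ copies of $Q$. For $hB$ large, Lemma 4 gives $\|\mathbf K-0.9\mathbf Q\|\le0.01$.

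Now $(I-0.9\mathbf Q)^{-1}\mathbf 1=10\cdot\mathbf 1$ and $\|(I-\mathbf K)^{-1}\|\le1/0.09$. By the resolvent identity, $|\bar q-10|\le10\cdot0.01/0.09<2$. Hence $1-\bar q<-7$.

*Step 3: relaxation.* Lengthen the round by a time $W\in T_s\mathbb N$ without receptions. This replaces $M(z)$ by $e^{A_zW}M(z)$.

We have $|G|\le1$ for $\Re s\ge0$. For $\Re s\ge-c/h$, the polynomial $(1+hs)p(s)$ has no zeros and $|G'|\le Ch$. Since $1/z\ge1+1/P$, all eigenvalues of $\tilde A_z$ satisfy $\Re\lambda\le-c/(hP)$. As $\|\tilde A_z\|\le C$, unitary triangularization gives $\|e^{\tilde A_zW}\|\le C(1+W)^3e^{-cW/(hP)}$.

Up to an error of this size, $e^{A_zW}$ is the rank-one map $x\mapsto\hat uv_*$. Therefore

$$
\big|\operatorname{tr}\big(e^{A_zW}M(z)\big)-(1-\bar q)\big|\le C(1+W)^3e^{CD-cW/(hP)}. \tag{12}
$$

For large $W$, the right side is at most one, so the trace has modulus greater than five. Lemma 2 proves (i), with $\Delta=2(D+W)/T_s$ and $\rho=1/z$.

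For (ii), we have $P=L$ and $D\le4hL$. Hence $W=(hL)^3+O(1)$ suffices in (12) when $h$ is large. Then $\ln\Delta\le6J\ln b+O(\ln h)$, while $J\le k_ph^2/c_0+1$. Thus (ii) holds with $C_*=7\ln b/c_0$. ∎

**Remark 2.** For fixed gains and large $h$, Theorems 1 and 2 give

$$
\lfloor e^{k_ph^2/4}\rfloor\le\Delta^*\le e^{C_*k_ph^2}.
$$

The parameters $k_d$, $\tau$, and $T_s$ affect how large $h$ must be, but they enter neither exponent.

### D. Common Attacks

The attack (10) gives each link its own schedule. For long time gaps, this freedom is essential.

Define the quadratic variation norm $\|f\|_V^2=\sup\sum_j|f(t_{j+1})-f(t_j)|^2$, where the supremum is over finite increasing sequences. Let $V$ be the Banach space of functions that vanish for $t<0$ and have finite norm. Convolution with $F$ has norm at most $\|F\|_1$ on $V$. The common hold error $E=E_n$ has norm at most $2$, since holding is a monotone change of time.

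Put $\mathcal N(f)=(\|f\|_2\|\dot f\|_2)^{1/2}$. The first two inequalities below are forms of classical embeddings [13].

**Lemma 5.** If $f,\dot f,\eta\in\mathcal L_2$, then

$$
\|f\|_V\le2\mathcal N(f),\qquad |\langle\dot f,\eta\rangle|\le2\mathcal N(f)\|\eta\|_V .
$$

If $f$ also vanishes for $t<0$, then $\|Ef\|_V\le3\sqrt T\,\|\dot f\|_2$.

*Proof.* For real $x,y$, we have $|x-y|^2\le2\big|x|x|-y|y|\big|$. So $\|f\|_V^2\le4\int|f\dot f|$ for real $f$. Adding this for the real and imaginary parts, and using Cauchy–Schwarz, proves the first bound.

Splitting $\mathbb R$ into progressions of step $r$ gives $\|\eta(\cdot+r)-\eta\|_2^2\le r\|\eta\|_V^2$. The moving average $\eta_r$ over windows of length $r$ therefore satisfies $\|\eta-\eta_r\|_2\le r^{1/2}\|\eta\|_V$ and $\|\dot\eta_r\|_2\le r^{-1/2}\|\eta\|_V$. Hence

$$
|\langle\dot f,\eta\rangle|\le\big(r^{1/2}\|\dot f\|_2+r^{-1/2}\|f\|_2\big)\|\eta\|_V .
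$$

Optimizing over $r$ gives the second bound.

On each closed interval $I$ between successive receptions, $Ef$ vanishes at both ends and has total variation at most $2\sqrt T\|\dot f\|_{\mathcal L_2(I)}$. Splitting increments at these zeros costs a factor of two in the sum of squares. Thus $\|Ef\|_V^2\le8T\|\dot f\|_2^2$. ∎

**Theorem 3.** Fix $\tau$, $T_s$, and stabilizing gains.

(i) We have $\Delta^{\rm c}=\infty$ whenever

$$
\vartheta:=\frac{2\|sR\|_1}h+\frac{8\|R\|_1}{h^2}<1 . \tag{13}
$$

(ii) For all sufficiently large $h$, $\ \sup_{n,\Delta}\gamma_n^{\rm c}(\Delta)\le1+Ch^{-1/2}$.

*Proof.* For $|z|<1$, put $\mu=1-z$ and $F_z=\sum_{k\ge0}z^kH^{k+1}=1/(hs+\mu)$. With $a=\mu/h$,

$$
hF_zS=\Big(s-a+\frac{a^2}{s+a}\Big)R,\qquad |a|\le\frac2h,\qquad \frac{|a|^2}{\Re a}\le\frac2h .
$$

Hence $2\|F_zS\|_1\le\vartheta$. The equation $\eta(z)=EF_z\omega_0+zEF_zS\eta(z)$ therefore has a unique solution in $V$, analytic in the unit disc, with

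$$
\|\eta(z)\|_V\le(1-\vartheta)^{-1}\|EF_z\omega_0\|_V . \tag{14}
$$

Because $E$ is the same on all links, (3) shows that the Taylor coefficients of $\eta(z)$ are the signals $\eta_n$. Using $hsF_z=1-\mu F_z$ in (3), with $\eta_{-1}=0$, gives

$$
\omega_n=H^n\omega_0+S\eta_{n-1}+h^{-1}sR\,\eta_{n-2}-h^{-1}Y_n, \tag{15}
$$

where $Y_n$ is the coefficient of $z^{n-2}$ in $\mu F_z\,sR\,\eta(z)$.

Let $\operatorname{av}$ denote the mean over a circle $|z|=r<1$. The identity $\|hsHf\|_2^2=\|f\|_2^2-\|Hf\|_2^2$ telescopes, so Parseval's identity gives $\operatorname{av}\|hsF_zf\|_2^2\le\|f\|_2^2$. Consequently $\operatorname{av}\|\mu F_zf\|_2^2\le4\|f\|_2^2$, and by Cauchy–Schwarz,

$$
\operatorname{av}\big(|\mu|\,\mathcal N(F_zf)^2\big)\le2\|f\|_2^2/h . \tag{16}
$$

Pair $Y_n$ with $v\in\mathcal L_2$. Apply Cauchy's formula and Lemma 5 to the partial sums of $\eta(z)$, which lie in $\mathcal L_2$ and converge in $V$ uniformly on the circle. With (14), this gives

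$$
r^{n-2}|\langle v,Y_n\rangle|\le\frac8{1-\vartheta}\operatorname{av}\big(|\mu|\,\mathcal N(F_zRv)\,\mathcal N(F_z\omega_0)\big).
$$

By (16), letting $r\to1$, we get $\|Y_n\|_2\le C\|\omega_0\|_2/((1-\vartheta)h)$. The same pairing gives $\|S\eta\|_2+\|sR\eta\|_2\le C\|\eta\|_V$. Thus (15) yields

$$
\|\omega_n\|_2\le\Big(1+\frac C{(1-\vartheta)h^2}\Big)\|\omega_0\|_2+C\max_{m<n}\|\eta_m\|_V . \tag{17}
$$

For (i), Cauchy's formula, (14), and the last bound of Lemma 5 give

$$
\|\eta_m\|_V\le\frac{3\sqrt T}{(1-\vartheta)h}\|\omega_0\|_2\qquad\text{for all }m .
$$

So (17) is bounded uniformly in $n$, for every $\Delta$.

For (ii), use instead $\|\eta_m\|_V\le4\mathcal N(H\omega_m)\le4h^{-1/2}\|\omega_m\|_2$. For large $h$, (17) becomes

$$
\|\omega_n\|_2\le(1+Ch^{-2})\|\omega_0\|_2+Ch^{-1/2}\max_{m<n}\|\omega_m\|_2 .
$$

The constants do not depend on $\Delta$, and induction on $n$ completes the proof. ∎

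## V. Numerical Example

Take $\tau=0.1$ s, as in [1], and place all roots of $p$ at $-10/3$. This gives $k_p=100/27$ and $k_d=10/3$. The quotient in (4) equals $(2k_p-\xi^2/3-\tau^2\xi^4)/|p(i\xi)|^2$, which is largest at $\xi=0$. Hence $h_A=\sqrt{0.54}\approx0.735$ s.

The impulse response of $R$ is $0.3(x+x^2)e^{-x}$ with $x=10t/3$. It is nonnegative and unimodal, with its peak at $x=(1+\sqrt5)/2$. Therefore $\|R\|_1=0.27$ and $\|sR\|_1<0.505$, and (13) holds for $h\ge2.1$ s. For every $T_s$, we obtain Table I.

**Table I.** Resilience of the example tuning.

| Time gap | String stable without communication | MANSD, common attacks | MANSD, link-selective attacks |
|---|---|---|---|
| $h<h_A$ | no | finite | finite |
| $h=h_A$ | yes | finite | finite |
| $h_A<h<2.1$ s | yes | not determined here | finite |
| $h\ge2.1$ s | yes | infinite | finite |

## VI. Conclusion

For proportional-derivative CACC with a ZOH, no stabilizing gains and no time gap give immunity to link-selective DOS attacks. For fixed gains and large time gaps, however, the excess gain of jammed links compounds only when outages reach $\exp(\Theta(k_ph^2))$ packets. If all links are jammed together and (13) holds, the head-to-tail gain stays bounded for every outage bound.

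These results concern the linear model started at equilibrium. The exponential law is asymptotic and gives no numerical MANSD at sub-second time gaps, and we have not optimized $C_*$. It remains open whether $\ln\Delta^*/(k_ph^2)$ converges, and at which time gap common attacks become harmless.

## References

[1] R. Merco, F. Ferrante, and P. Pisu, "A hybrid controller for DOS-resilient string-stable vehicle platoons," *IEEE Trans. Intell. Transp. Syst.*, 2021, arXiv:2103.03304.

[2] J. Ploeg, B. Scheepers, E. van Nunen, N. van de Wouw, and H. Nijmeijer, "Design and experimental evaluation of cooperative adaptive cruise control," in *Proc. IEEE ITSC*, 2011.

[3] J. Ploeg, N. van de Wouw, and H. Nijmeijer, "$\mathcal L_p$ string stability of cascaded systems: Application to vehicle platooning," *IEEE Trans. Control Syst. Technol.*, vol. 22, 2014.

[4] S. Öncü, J. Ploeg, N. van de Wouw, and H. Nijmeijer, "Cooperative adaptive cruise control: Network-aware analysis of string stability," *IEEE Trans. Intell. Transp. Syst.*, vol. 15, 2014.

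[5] V. S. Dolk, J. Ploeg, and W. P. M. H. Heemels, "Event-triggered control for string-stable vehicle platooning," *IEEE Trans. Intell. Transp. Syst.*, vol. 18, 2017.

[6] V. S. Dolk, P. Tesi, C. De Persis, and W. P. M. H. Heemels, "Event-triggered control systems under denial-of-service attacks," *IEEE Trans. Control Netw. Syst.*, vol. 4, 2017.

[7] F. Aguilera, V. Jaque, A. A. Peters, and A. I. Maass, "Expected string stability of human-led vehicle platoons under stochastic communication delays," arXiv:2606.06406, 2026.

[8] A. I. Maass, F. J. Vargas, A. A. Peters, and J. I. Yuz, "Stochastic $\mathcal L_p$ string stability analysis in predecessor-following platoons under packet losses," arXiv:2403.11043, 2024.

[9] A. Alipour-Fanid, M. Dabaghchian, and K. Zeng, "Platoon stability and safety analysis of cooperative adaptive cruise control under wireless Rician fading channels and jamming attacks," arXiv:1710.08476, 2017.

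[10] R. Kaufman and J.-M. Wu, "Parabolic measure on domains of class Lip 1/2," *Compositio Math.*, vol. 65, pp. 201–207, 1988.

[11] J. L. Lewis and M. A. M. Murray, "The method of layer potentials for the heat equation in time-varying domains," *Mem. Amer. Math. Soc.*, vol. 114, 1995.

[12] G. Beylkin, R. Coifman, and V. Rokhlin, "Fast wavelet transforms and numerical algorithms I," *Comm. Pure Appl. Math.*, vol. 44, 1991.

[13] J. Bergh and J. Peetre, "On the spaces $V_p$ $(0<p\le\infty)$," *Boll. Un. Mat. Ital.*, vol. 10, 1974.
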